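# Learning Edit Probabilities Is Hard, Even for a Memoryless Transducer

Claude

*Autonomous unpublished manuscript*

> **Abstract.** Edit similarities are commonly learned by fitting a one-state stochastic transducer to pairs of strings. We show that this model cannot be learned efficiently under arbitrary input distributions, even when it generates the data exactly and its insertion and deletion rates are known. Let $n$ bound the alphabet size and the input length. Under the subexponential Learning With Errors assumption, no algorithm running in time $\exp(2^{c\sqrt{\log n}})$ finds a similarity function, of any form, that is noticeably better than chance. Yet the true edit similarity is almost always right, and polynomially many pairs determine it. For statistical query algorithms the bound holds unconditionally. The proof rests on a new property of insertions and deletions: they can reveal the sum of $2^{\Omega(\sqrt{\log n})}$ separately encoded numbers while hiding everything else about them. We also show that every such transducer is learnable in polynomial time once its inputs are slightly perturbed.

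## 1 Introduction

The standard way to learn an edit distance is to treat edit operations as random events and estimate their probabilities from pairs of strings. The basic model is the memoryless transducer of Ristad and Yianilos (1998). Oncina and Sebban (2006) gave it a conditional form, so that the learned costs would not depend on the distribution of the inputs. Both versions are trained with Expectation-Maximization (EM).

Bellet (2012) observes that these methods come with neither a guarantee of global optimality nor a learning theory. He obtains both, with bounds suited to large alphabets, by leaving the probabilistic model and freezing the edit script. This leaves the underlying question open. *Can the memoryless transducer itself be learned, by any algorithm, in time polynomial in the alphabet size and the string length?*

There are reasons to expect so. The model has a single state, and counting would suffice if the alignments were visible. Moreover, an unknown binary string can be recovered from its deletion traces in quasi-polynomial time (OpenAI, 2026).

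We show that the answer is negative under a standard cryptographic assumption, and that quasi-polynomial time is not enough either. Our contributions are the following.

1. We show that any fixed nonzero rate of insertions or deletions can add up $2^{\Omega(\sqrt{\log n})}$ numbers without revealing the summands (Theorem 1).
2. We deduce that learning is hard (Theorem 2). The learner may use negative pairs and output any similarity function, and it only has to beat chance.
3. We locate the obstacle. Few pairs always suffice given enough time (Proposition 1), and polynomial time suffices for perturbed inputs (Theorem 3).

**Hardness for probabilistic automata.** Abe and Warmuth (1992) prove that fitting small automata to arbitrary data is hard over large alphabets. Their result does not concern data generated by the model, nor unrestricted hypotheses. Kearns et al. (1994) and Mossel and Roch (2006) embed noisy parities in probabilistic automata and hidden Markov models. They store the running parity in the state, which a memoryless transducer cannot do. Arribas-Gil et al. (2006) study the consistency of maximum likelihood for pairs of strings, but not its computational cost.

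**Hiding information by random shifts.** The closest technique is that of Rivkin et al. (2025). They use Fourier analysis to construct distinct strings of probabilities whose deletion traces are almost identically distributed. This prevents recovery of the parameters, but not learning of the distribution. That a random shift leaves only certain combinations of Fourier phases visible is familiar from multi-reference alignment (Bandeira et al., 2020). Our new ingredient is a hierarchy of shifts that leaves exactly one combination visible, involving all the phases, and makes it readable from a single output.

**Cryptographic ideas.** Ishai et al. (2006) obtain private summation from a different channel, namely shuffling. Song et al. (2021) derive hardness of learning periodic functions from lattice problems.

Section 2 fixes the setting. Section 3 builds the summation channel, and Section 4 derives the lower bounds. Section 5 gives the positive results, and Section 6 concludes. Two technical proofs are deferred to the appendix.

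## 2 Definitions and Notations

Let $\Sigma$ be an alphabet and $\varnothing$ the empty symbol. We write $\mathrm{TV}$ for total variation distance and $\|u\|$ for the distance from a real number $u$ to $2\pi\mathbb Z$.

**Definition 1 (Memoryless conditional transducer).** An *edit matrix* is a row-stochastic matrix $\theta(b\mid a)$ indexed by $\Sigma\cup\{\varnothing\}$, with $\gamma=\theta(\varnothing\mid\varnothing)>0$. On input $x$, the transducer repeatedly draws a symbol $b$ from row $\varnothing$.

- If $b\in\Sigma$, it inserts $b$.
- If $b=\varnothing$ and $x$ is exhausted, it stops.
- Otherwise it reads the next letter $a$ and outputs a draw from row $a$, where $\varnothing$ means deletion.

The law of the output is denoted by $p_\theta(\cdot\mid x)$.

This is the model of Bellet (2012, Appendix A), whose substitution and deletion probabilities are our $\gamma\,\theta(b\mid a)$.

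An *instance of size $n$* consists of an edit matrix with $|\Sigma|\le n$ and $\gamma\ge1/n$, and a distribution $\mathcal D$ on nonempty strings of length at most $n$. The learner receives i.i.d. pairs $(x,y)$ with $x\sim\mathcal D$ and $y\sim p_\theta(\cdot\mid x)$. The *error* of a conditional model $\hat p$ is
$$\mathbb E_{x\sim\mathcal D}\,\mathrm{TV}\big(\hat p(\cdot\mid x),p_\theta(\cdot\mid x)\big).$$
Metric learning asks for less: a string should be more similar to its source than to an unrelated input.

**Definition 2 (Triplet risk).** Let $(x,y)$ be a pair and let $x'\sim\mathcal D$ be independent of it. The risk of a possibly randomized similarity function $K$ is
$$R(K)=\Pr[K(x,y)<K(x',y)]+\tfrac12\Pr[K(x,y)=K(x',y)].$$

A constant similarity has risk $1/2$. We write $R(p_\theta)$ for the risk of $K(x,y)=p_\theta(y\mid x)$. A learner running in time $T$ outputs its hypothesis as a circuit of size at most $T$.

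Our lower bounds use only the following transducers.

**Definition 3 ($(\delta,\iota)$-channel).** The alphabet contains the signs $\pm1$, each letter $a$ has a *bias* $\mu(a)\in[-1,1]$, and
$$\theta(\pm1\mid\varnothing)=\frac\iota2,\quad \theta(\varnothing\mid\varnothing)=1-\iota,\quad \theta(\varnothing\mid a)=\delta,\quad \theta(\pm1\mid a)=(1-\delta)\frac{1\pm\mu(a)}2 .$$

We fix rationals $\delta,\iota\in[0,1)$, not both zero, and let the learner know them. Constants $c,C>0$ may depend on them and may change from line to line.

## 3 An Edit Channel That Reveals Only a Sum

### 3.1 Intuition

We encode $k$ angles as the phases of $k$ faint sinusoids, separated by gaps of unbiased letters. A gap of length $\sigma^2$ shifts everything after it by a random amount of order $\sigma$. This scrambles phases at frequencies well above $1/\sigma$ and preserves them at frequencies well below.

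Give two adjacent sinusoids almost opposite frequencies, and place long gaps around the pair. Each phase is scrambled. Their sum, however, behaves like one phase at a much lower frequency, and it survives. We repeat this along a binary tree until only the total is left.

### 3.2 Construction

Let $k=2^h$, with $h$ large. For $0\le l\le h$, set
$$M=k^7,\qquad \sigma_l=M^{2h+2l+1},\qquad \alpha_l=\frac1{M\sigma_l},\qquad w=\sigma_0^2=M\sigma_h,\qquad A=\frac{k^4}{\sqrt w}.$$
For $0<t<k$, the *level* $\ell(t)$ is the exponent of the largest power of two dividing $t$, and $\Omega_t=\alpha_{\ell(t)}$. At the two ends, put $\ell(0)=\ell(k)=h$ and $\Omega_0=\Omega_k=0$. The frequencies are
$$\omega_r=\Omega_r-\Omega_{r-1},\qquad 1\le r\le k.$$
Exactly one of $r-1$ and $r$ is odd, so $\alpha_0/2\le|\omega_r|\le\alpha_0$.

The input positions are laid out as gap $0$, window $1$, gap $1$, …, window $k$, gap $k$. Gap $t$ has length $\sigma_{\ell(t)}^2$. Window $r$ has length $w$ and occupies an interval $(z_r-w/2,\,z_r+w/2]$. The total length $N$ satisfies
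$$N\le3\sigma_h^2,\qquad 2N+2\le2^{60h^2}.\tag{1}$$

Given angles $\varphi=(\varphi_1,\dots,\varphi_k)$, define for real $u$
$$W(u)=\cos^{2k}(\pi u/w),\qquad \mu_r(u)=A\,W(u-z_r)\cos(\omega_ru+\varphi_r).$$
Position $p$ has bias $\mu(p)=\mu_r(p)$ if it lies in window $r$, and bias $0$ otherwise. Each window thus depends on its own angle only. Let $Q_\varphi$ be the output law of the $(\delta,\iota)$-channel on this sequence of biases.

### 3.3 Theoretical Analysis

Extend the input with infinitely many unbiased letters. Let $\tau_j$ be the number of letters read when the $j$-th output symbol is produced, with $\tau_0=0$, and let $\zeta_j=\tau_j-\tau_{j-1}$. Let $\chi_j$ be $1$ if that symbol is a substitution and $0$ if it is an insertion.

The pairs $(\zeta_j,\chi_j)$ are i.i.d., with a law depending only on $\delta$ and $\iota$. Given all of them, the output symbols $y_j$ are independent signs with means $\chi_j\mu(\tau_j)$. The variable $\zeta_1$ has exponential tails and mean $\rho>0$. It takes two consecutive values with positive probability, so
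$$|\mathbb E\,e^{\mathrm iu\zeta_1}|\le e^{-c\|u\|^2}.\tag{2}$$

Let $J_r$ be the set of indices $j$ with $\rho j\in(z_r-w/2,\,z_r+w/2]$, and let $m=\lfloor(N-\sigma_h^2/2)/\rho\rfloor$. Removing $J_1,\dots,J_k$ from $\{1,\dots,m\}$ leaves intervals $G_0,\dots,G_k$ with $|G_t|\ge c\,\sigma_{\ell(t)}^2$.

The *idealized output* $\tilde y_1,\dots,\tilde y_m$ consists of conditionally independent signs with means
$$\nu_j=\chi_j\,\mu_r(\tau_j)\quad(j\in J_r),\qquad \nu_j=0\quad(j\in G_t).$$
Here $\mu_r$ is not cut off at the ends of its window, so it is a finite sum of exponentials.

**Lemma 1.** *The two outputs can be coupled so that, with probability at least $1-3^{-k}$, we have $y_j=\tilde y_j$ for all $j\le m$ and $\tau_m$ lies in gap $k$.*

*Proof.* See Appendix A.1. ∎

The next lemma identifies the combinations of phases that survive every gap. Put $D=k^{10}$.

**Lemma 2.** *Let $v\in\mathbb Z^k$ satisfy $\sum_r|v_r|\le D$. Let $P_0,\dots,P_k$ be real numbers such that*
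$$P_{r-1}-P_r=v_r\omega_r+e_r,\qquad \sum_r|e_r|\le 2\pi kD/w.$$
*If $\|P_t\|\le k^6/\sigma_{\ell(t)}$ for all $t$, then $v_1=\dots=v_k$.*

*Proof.* We show by induction on $l$ that $v$ is constant on each dyadic block of $2^l$ indices. This is trivial for $l=0$.

A dyadic block of size $2^{l+1}$ has halves $(t_-,t]$ and $(t,t_+]$, where $\ell(t)=l$ and $\ell(t_\pm)\ge l+1$. Let $v'$ and $v''$ be the values of $v$ on these halves. The frequencies telescope on each half, and $0\le\Omega_{t_\pm}\le\alpha_{l+1}$. Hence
$$P_{t_-}-P_{t_+}=(v'-v'')\alpha_l+E,\qquad |E|\le2D\alpha_{l+1}+\frac{2\pi kD}w\le\frac{2k^3+2\pi k^4}{\sigma_{l+1}}.$$
This number has absolute value less than $\pi$, so its absolute value equals its distance to $2\pi\mathbb Z$. By hypothesis, that distance is at most $2k^6/\sigma_{l+1}$. Since $\alpha_l=k^7/\sigma_{l+1}$, we get
$$|v'-v''|\,k^7\le2k^6+2k^3+2\pi k^4,$$
which forces $v'=v''$. ∎

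To read off the sum, we measure each phase and add the results. Define
$$Z_r(y)=\sum_{j\in J_r}y_j\,e^{-\mathrm i\omega_r\rho j},\qquad \mathrm{Dec}(y)=\sum_{r=1}^k\arg Z_r(y),$$
where missing symbols count as $0$ and $\arg 0=0$.

**Lemma 3.** *For every $\varphi$, we have $\mathbb E\,\|\mathrm{Dec}(\tilde y)-\sum_r\varphi_r\|\le Ck^{-5/2}$.*

*Proof.* See Appendix A.2. ∎

**Theorem 1 (Summation by an edit channel).** *For all large $h$, the following hold.*

1. *If $\sum_r\varphi_r\equiv\sum_r\varphi'_r\pmod{2\pi}$, then $\mathrm{TV}(Q_\varphi,Q_{\varphi'})\le2^{-k}$.*
2. *If $y\sim Q_\varphi$, then $\|\mathrm{Dec}(y)-\sum_r\varphi_r\|\le1/k$ with probability at least $1-1/k$.*

*Proof.* The second claim follows from Lemmas 1 and 3 and Markov's inequality.

For the first, consider $(\tilde y,\tau_m)$. Its density with respect to the uniform measure on $\{\pm1\}^m$ times counting measure is
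$$f_\varphi(y,p)=\mathbb E\Big[\mathbf 1_{\tau_m=p}\prod_{j\le m}(1+\nu_jy_j)\Big]=\sum_{S\subseteq\{1,\dots,m\}}\hat f_\varphi(S,p)\prod_{j\in S}y_j,$$
where $\hat f_\varphi(S,p)=\mathbb E[\mathbf 1_{\tau_m=p}\prod_{j\in S}\nu_j]$. We treat large and small sets $S$ separately.

*Large sets.* We always have $\sum_j\nu_j^2\le A^2\sum_r|J_r|\le Ck^9$. By the triangle inequality and Parseval's identity, the part of $f_\varphi$ with $|S|>D$ has $L_1$ norm at most
$$\mathbb E\Big(\sum_{|S|>D}\prod_{j\in S}\nu_j^2\Big)^{1/2}\le\Big(\sum_{l>D}\frac{(Ck^9)^l}{l!}\Big)^{1/2}\le e^{-D}.\tag{3}$$

*Small sets.* Let $|S|\le D$. We may assume $S\subseteq\bigcup_rJ_r$, since the coefficient vanishes otherwise. Use the identities
$$W(u)=\sum_{|b|\le k}4^{-k}\binom{2k}{k+b}e^{2\pi\mathrm ibu/w},\qquad \cos u=\frac12\sum_{\eta=\pm1}e^{\mathrm i\eta u},\qquad \mathbf 1_{\tau_m=p}=\int_{-\pi}^{\pi}e^{\mathrm i\xi(\tau_m-p)}\frac{d\xi}{2\pi}.$$
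They express $\hat f_\varphi(S,p)$ as $A^{|S|}\le1$ times an average, over $\xi$ and $(b_j,\eta_j)_{j\in S}$, of terms
$$U\cdot e^{\mathrm i\sum_rv_r\varphi_r}\cdot\mathbb E\Big[e^{\mathrm i\xi\tau_m}\prod_{j\in S}\chi_je^{\mathrm i\lambda_j\tau_j}\Big].\tag{4}$$
Here $|U|=1$, $\ \lambda_j=\eta_j\omega_r+2\pi b_j/w$ for $j\in S\cap J_r$, and $v_r=\sum_{j\in S\cap J_r}\eta_j$. The averaging weights do not depend on $\varphi$, and in (4) only the middle factor does.

The expectation in (4) factorizes over the independent pairs $(\zeta_j,\chi_j)$, into factors of modulus at most one. Each $j\in G_t$ contributes the factor $\mathbb E\,e^{\mathrm iP_t\zeta_1}$, where
$$P_t=\xi+\sum_{r>t}\ \sum_{j'\in S\cap J_r}\lambda_{j'}.$$
By (2), the term (4) has modulus at most $\exp\big(-c\sum_t\sigma_{\ell(t)}^2\|P_t\|^2\big)$.

The differences $P_{r-1}-P_r$ have the form required by Lemma 2. So if $v$ is not constant, some $t$ has $\sigma_{\ell(t)}\|P_t\|>k^6$, and (4) has modulus at most $e^{-ck^{12}}$. If $v$ is constant, (4) takes the same value at $\varphi$ and $\varphi'$. Therefore
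$$|\hat f_\varphi(S,p)-\hat f_{\varphi'}(S,p)|\le2e^{-ck^{12}}.\tag{5}$$

*Conclusion.* There are at most $(N+1)(m+1)^D=\exp(O(k^{10}h^2))$ pairs $(S,p)$ with $|S|\le D$ and $p\le N$. By Lemma 1, $\Pr[\tau_m>N]\le3^{-k}$. Together with (3) and (5), this shows that the laws of $(\tilde y,\tau_m)$ under $\varphi$ and $\varphi'$ are within $2\cdot3^{-k}$ in total variation.

When $\tau_m$ lies in gap $k$, the rest of the output is produced from $N-\tau_m$ unbiased letters, by a rule that does not involve $\varphi$. By Lemma 1, applying this rule to $(\tilde y,\tau_m)$ reproduces $Q_\varphi$ up to $3^{-k}$. Hence $\mathrm{TV}(Q_\varphi,Q_{\varphi'})\le4\cdot3^{-k}\le2^{-k}$. ∎

## 4 Hardness of Learning Edit Probabilities

### 4.1 Models of Computation

Our first bound relies on Learning With Errors (LWE; Regev, 2009).

**Assumption 1 (Subexponential LWE).** Let $q=2^{\lceil\sqrt d\rceil}$ and let $s$ be uniform in $\mathbb Z_q^d$. There are $\beta\in(0,1/2)$ and noise distributions on $\{-d,\dots,d\}$ such that circuits of size $2^{d^\beta}$ have advantage $o(1)$ in distinguishing

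- i.i.d. samples $(a,\langle a,s\rangle+e\bmod q)$, with $a$ uniform in $\mathbb Z_q^d$ and $e$ drawn from the noise distribution, from
- i.i.d. uniform samples of $\mathbb Z_q^d\times\mathbb Z_q$.

Superpolynomial ratios of modulus to noise are common in cryptography (for instance, Banerjee et al., 2012). With Gaussian noise, the best known attacks on these parameters take time $2^{\tilde\Theta(\sqrt d)}$.

Our second bound needs no assumption. A *statistical query* learner (Kearns, 1998) chooses functions $g(x,y)\in[-1,1]$ and receives their expectations up to an adversarial error, bounded by the tolerance. Its running time is unrestricted. This is the usual model for methods that access the data through averages, such as EM and gradient descent.

### 4.2 Lower Bounds

**Theorem 2 (Hardness of learning).** *For all large $n$, there is an instance of size $n$, made of a fixed efficiently samplable distribution $\mathcal D$ and a random $(\delta,\iota)$-channel $\theta$, with the following properties. Let $T=\exp(2^{c\sqrt{\log n}})$, where $c>0$ is a small enough constant, depending on $\beta$ in the second claim.*

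1. *With probability $1-o(1)$, the true edit similarity has risk $R(p_\theta)=o(1)$.*
2. *Under Assumption 1, a learner running in time $T$ has probability $o(1)$ of finding a similarity $K$ with $R(K)\le\frac12-\frac1T$, or a sampler with error at most $0.99$.*
3. *The same holds unconditionally for a learner making $T$ statistical queries of tolerance $1/T$.*

The bound $T$ exceeds every quasi-polynomial function of $n$. An edit matrix provides a sampler, so learners that output one are covered. Negative pairs do not help, since the learner can sample $\mathcal D$ by itself.

*Proof.* **The instance.** Let $h$ be the largest integer with $2^{60h^2}\le n$. Put $k=2^h$, $d=\lfloor\sqrt k\rfloor$ and $q=2^{\lceil\sqrt d\rceil}$. Then $d=2^{\Theta(\sqrt{\log n})}$ and $n=2^{O(\log^2d)}$.

Write $a\in\mathbb Z_q^d$ in binary and pad it with zeros, giving bits $\bar a_1,\dots,\bar a_k$. Draw $s\in\mathbb Z_q^d$ uniformly. If bit $r$ has weight $2^l$ in coordinate $j$, put $\psi_r=2\pi2^ls_j/q$. For padding bits, put $\psi_r=0$. Then
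$$\sum_r\bar a_r\psi_r\equiv\Phi(a):=2\pi\langle a,s\rangle/q\pmod{2\pi}.$$

The alphabet consists of the two signs, which have bias $0$, and the letters $(p,b)$ with $1\le p\le N$ and $b\in\{0,1\}$. If $p$ lies in window $r$, the letter $(p,b)$ has bias
$$A\,W(p-z_r)\cos(\omega_rp+b\,\psi_r).$$
If $p$ lies in a gap, it has bias $0$.

The string $x(a)$ has letter $(p,\bar a_r)$ at each position $p$ of window $r$, and letter $(p,0)$ at each gap position $p$. Let $\mathcal D$ be the law of $x(a)$ for uniform $a$. By (1), the instance has size $n$.

Write $\bar Q_\vartheta=Q_{(\vartheta,0,\dots,0)}$. Theorem 1 and a coupling of the substitutions give, respectively,
$$\mathrm{TV}\big(p_\theta(\cdot\mid x(a)),\bar Q_{\Phi(a)}\big)\le2^{-k},\qquad \mathrm{TV}(\bar Q_\vartheta,\bar Q_{\vartheta'})\le N\|\vartheta-\vartheta'\|.\tag{6}$$
With probability $1-2^{-d}$, the vector $s$ has an odd coordinate. In that case $\Phi(a)$ is uniform on the multiples of $2\pi/q$, and we call $s$ *regular*.

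**First claim.** Given $y$ and the unordered pair $\{x,x'\}$, the odds on the source of $y$ are $p_\theta(y\mid x):p_\theta(y\mid x')$. So $p_\theta$ minimizes the triplet risk, and it suffices to exhibit one good similarity.

Take $K(x(a),y)=-\|\mathrm{Dec}(y)-\Phi(a)\|$, with $s$ regular. The true source scores at least $-1/k$ with probability at least $1-1/k$. An independent input does so with probability $O(1/k)$. Hence $R(p_\theta)=O(1/k)$.

**From samplers to similarities.** Let $s$ be regular, and suppose that a sampler has error at most $0.99$. To evaluate $K(x,y)$, draw $\hat y$ from the sampler on input $x$. Return $1$ if $\|\mathrm{Dec}(\hat y)-\mathrm{Dec}(y)\|\le2/k$, and $0$ otherwise.

Theorem 1 gives $\mathbb E K(x,y)\ge0.01-2/k$ and $\mathbb E K(x',y)=O(1/k)$. Since $K$ is binary,
$$R(K)=\tfrac12-\tfrac12\big(\mathbb EK(x,y)-\mathbb EK(x',y)\big)\le0.496.$$
This conversion costs only $\mathrm{poly}(n)$, so it is enough to consider similarities.

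**Second claim.** Choose $c$ so that $T\le2^{d^{\beta/2}}$. We turn a learner into a distinguisher for LWE.

Map each sample $(a,b)$ to the pair $(x(a),y)$ with $y\sim\bar Q_{2\pi b/q}$. This does not require $s$, and takes time $\mathrm{poly}(n)$ up to a sampling error of $2^{-k}$. Run the learner on $T$ such pairs. Estimate the risk of its output on $T^3$ fresh pairs, each completed by an independent $x'\sim\mathcal D$. Accept if the estimate is at most $\frac12-\frac1{2T}$.

If the samples are uniform, then $y$ is independent of $x$, and every similarity has risk exactly $1/2$. By Hoeffding's inequality, the test accepts with probability at most $e^{-T/2}$.

If they are LWE samples, then by (6) each simulated pair is within $O(2^{-k}+Nd/q)$ of a true pair of the instance defined by $s$. Over all $T+T^3$ pairs, these errors add up to $o(1)$. The test therefore accepts with at least the success probability of the learner, minus $o(1)$.

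The test has size $\mathrm{poly}(n,T)\le2^{d^\beta}$. By Assumption 1, the success probability is $o(1)$.

**Third claim.** We use the second-moment method of Blum et al. (1994). Choose $c$ so that $T\le2^{d/4}$. Let $\mathbb E_s$ denote expectation over a true pair. Let $\mathbb E_0$ denote expectation over a pair obtained as above from a uniform sample $(a,b)$.

For a query $g$, let $\Gamma(a,b)$ be the mean of $g(x(a),y)$ over $y\sim\bar Q_{2\pi b/q}$, minus the average of this mean over $b$. Then $|\Gamma|\le2$, and (6) gives
$$|\mathbb E_sg-\mathbb E_0g|\le|\mathbb E_a\Gamma(a,\langle a,s\rangle)|+2^{1-k}.$$
Two uniform vectors $a,a'$ are linearly independent modulo $2$ except with probability at most $3\cdot2^{-d}$. When they are, $(\langle a,s\rangle,\langle a',s\rangle)$ is uniform on $\mathbb Z_q^2$ for uniform $s$. So the average over $s$ of $(\mathbb E_a\Gamma(a,\langle a,s\rangle))^2$ is at most $12\cdot2^{-d}$. It follows that
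$$\Pr_s\big[\,|\mathbb E_sg-\mathbb E_0g|\ge1/T\,\big]=O(T^22^{-d}).\tag{7}$$

Fix the learner's coins and answer every query $g$ with $\mathbb E_0g$. This determines $T$ queries and a hypothesis $K$, none of which depends on $s$. The risk of $K$ is the expectation of one more query, obtained by averaging the triplet loss over $x'$ and the coins of $K$. Its value under $\mathbb E_0$ is $1/2$.

By (7), except for a fraction $O(T^32^{-d})=o(1)$ of the vectors $s$, all the answers are valid and $R(K)>\frac12-\frac1T$. ∎

### 4.3 Discussion

Since $n=2^{O(\log^2d)}$, the reduction turns a quasi-polynomial learner into a quasi-polynomial attack on LWE. Excluding such learners therefore only requires LWE to resist quasi-polynomial circuits, which is much weaker than Assumption 1.

The condition on the rates cannot be removed. When $\delta=\iota=0$, the alignment is visible and the biases are learned by counting. Any fixed positive rate of either kind makes the problem hard.

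## 5 Learning Guarantees

We now return to general edit matrices, with unknown rates that may depend on the letter.

### 5.1 Arbitrary Inputs

A standard argument for finite classes shows that the obstacle is not a lack of data.

**Proposition 1.** *For every instance of size $n$, error $\epsilon$ can be reached with probability $0.9$ from $O(|\Sigma|^2\epsilon^{-2}\log(n/\epsilon))$ pairs, in time $(n/\epsilon)^{O(|\Sigma|^2)}$.*

*Proof.* Given $m$ pairs, maximize the likelihood over the edit matrices whose entries are multiples of $1/B$, where $B=\lceil Cmn^3\rceil$. A run of the transducer makes $O(n^2)$ draws on average. By coupling, some matrix $\theta'$ of the grid has error at most $1/(100m)$. At a cost of $0.01$ in probability, we may thus assume that $\theta'$ generated the sample.

A pair law at distance more than $\epsilon/2$ from that of $\theta'$ has Hellinger affinity at most $e^{-\epsilon^2/8}$ with it. By Markov's inequality for the square root of the likelihood ratio, it matches or beats $\theta'$ with probability at most $e^{-m\epsilon^2/8}$. A union bound over the at most $(B+1)^{(|\Sigma|+1)^2}$ matrices concludes. ∎

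### 5.2 Perturbed Inputs

**Definition 4 (Diversity).** Let $0<\kappa\le1$. The distribution $\mathcal D$ is *$\kappa$-diverse* if, for every $u:\Sigma\to\mathbb R$,
$$\mathrm{Var}_{x\sim\mathcal D}\Big(\sum_iu(x_i)\Big)\ge\kappa\,(\max u-\min u)^2.$$

Start from any input distribution, and independently replace each letter by a uniform one with probability $p$. The result is $p/(2|\Sigma|)$-diverse, as one sees by conditioning on everything except the replacement value of the first letter.

**Theorem 3 (Learning from diverse inputs).** *For every instance of size $n$ with a $\kappa$-diverse input distribution, an edit matrix with error at most $\epsilon$ can be found with probability $0.9$ in time $\mathrm{poly}(n,1/\kappa,1/\epsilon)$.*

*Proof.* Fix $b\in\Sigma$, and put $u(a)=\theta(b\mid a)$ and $\lambda=\theta(b\mid\varnothing)/\gamma\le n$. Let $N_b$ be the number of occurrences of $b$ in $y$. Given $x$, it is a sum of independent variables: Bernoulli variables with means $u(x_i)$, and $|x|+1$ geometric variables with mean $\lambda$ and variance $\lambda+\lambda^2$. In particular,
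$$f(x):=\mathbb E[N_b\mid x]=\lambda+\sum_i\big(u(x_i)+\lambda\big).$$
Let $\pi_a$ be the expected number of occurrences of $a$ in $x$, and let $L=1+\sum_a\pi_a$. Diversity, applied to an indicator, gives $\pi_a\ge\kappa/n$. We have
$$\begin{aligned}\mathbb EN_b&=F(u,\lambda):=L\lambda+\sum_a\pi_au(a),\\ \mathbb E(N_b-f(x))^2-\mathbb EN_b&=V(u,\lambda):=L\lambda^2-\sum_a\pi_au(a)^2.\end{aligned}$$

Fix an accuracy $\eta>0$. We write $\approx$ and $\lesssim$ for relations that hold up to $\eta\cdot\mathrm{poly}(n,1/\kappa)$. All the quantities averaged below have variance $\mathrm{poly}(n)$. By Chebyshev's inequality, $\mathrm{poly}(n/\eta)$ pairs make all the estimates accurate, for all $b$, with probability $0.9$.

First, regress $N_b$ on a constant and the letter counts of $x$, with coefficients in $[0,n+1]$. This convex program returns $\hat f(x)=z_0+\sum_iz(x_i)$ with $\mathbb E(\hat f-f)^2\le\eta^2$. By diversity, $z-u$ is constant up to $\eta/\sqrt\kappa$. We also obtain estimates of the $\pi_a$, of $F(u,\lambda)$ and, using $\hat f$, of $V(u,\lambda)$.

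Two scalars remain unknown. Search a grid of step $\eta$ over $(t,\hat\lambda)\in[-n-1,1]\times[0,n]$, taking $\hat u$ to be $z+t$ clipped to $[0,1]$. Keep the point at which $F$ and $V$ best match their estimates. Some grid point has $(\hat u,\hat\lambda)\approx(u,\lambda)$, so the selected one satisfies
$$F(\hat u,\hat\lambda)\approx F(u,\lambda),\qquad V(\hat u,\hat\lambda)\approx V(u,\lambda).$$

Since $z-u$ is nearly constant, either $\hat u\lesssim u$ at every letter or $u\lesssim\hat u$ at every letter. The two cases are symmetric, so consider the first. The equation for $F$ gives $\lambda\lesssim\hat\lambda$. The equation for $V$ reads
$$L(\hat\lambda^2-\lambda^2)+\sum_a\pi_a\big(u(a)^2-\hat u(a)^2\big)\approx0,$$
and both terms are nearly nonnegative. Hence $|\hat\lambda-\lambda|^2\le|\hat\lambda^2-\lambda^2|\approx0$. Returning to $F$ and using $\pi_a\ge\kappa/n$, we find that $\hat\lambda$ and $\hat u$ are accurate to within $\sqrt\eta\cdot\mathrm{poly}(n,1/\kappa)$.

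Do this for every $b$. Set $\hat\gamma=1/(1+\sum_b\hat\lambda_b)$, $\ \hat\theta(b\mid\varnothing)=\hat\gamma\hat\lambda_b$ and $\hat\theta(b\mid a)=\hat u_b(a)$. Rescale any row whose sum exceeds one, and assign the missing mass of the other rows to deletion. By the coupling used for Proposition 1, the error is at most $\sqrt\eta\cdot\mathrm{poly}(n,1/\kappa)$. An inverse-polynomial $\eta$ makes it at most $\epsilon$. ∎

## 6 Conclusion

We have shown that the difficulty of learning edit probabilities is not specific to EM. Under Assumption 1, no efficient method has a distribution-free guarantee, even for one state and perfectly specified data. Table 1 collects the results.

| Inputs | Number of pairs | Time |
|---|---|---|
| Arbitrary, fixed alphabet | $O(\log n)$ | Polynomial |
| Perturbed, any alphabet | Polynomial | Polynomial |
| Arbitrary, any alphabet | Polynomial | At least $\exp(2^{c\sqrt{\log n}})$, under Assumption 1 |

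*Table 1: Learning a memoryless conditional transducer to constant error.*

The lower bound is asymptotic. It uses a large alphabet and very long strings, and we made no attempt to optimize the constants.

Two questions remain open. The first is the exact complexity, which lies between our bound and the exponential time of Proposition 1. The second concerns transducers that copy each letter with high probability. Our instances never copy their input letters, and copies might anchor the alignment well enough to allow learning under every input distribution.

## Appendix A: Proofs

### A.1 Proof of Lemma 1

We have $m\le C\sigma_h^2$ and $w=M\sigma_h$. By Bernstein's inequality, the event
$$\max_{j\le m}|\tau_j-\rho j|\le w/12$$
fails with probability at most $2me^{-cM^2}$. On this event, $\tau_m$ is within $w/12+\rho$ of the middle of gap $k$, so it lies in that gap.

Every gap has length at least $w$. So, on the same event, the means $\chi_j\mu(\tau_j)$ and $\nu_j$ can differ only when exactly one of $\rho j$ and $\tau_j$ lies in some window $r$. In that case $5w/12\le|\tau_j-z_r|\le7w/12$, and therefore $W(\tau_j-z_r)\le4^{-k}$. The two means thus always differ by at most $4^{-k}$.

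Coupling the signs one at a time gives a total failure probability of at most $2me^{-cM^2}+m4^{-k}$. This is at most $3^{-k}$, because $\log m=O(h^2)$. ∎

### A.2 Proof of Lemma 3

Let $j_r$ be the index just before $J_r$, and let $S_r=\tau_{j_r}-\rho j_r$ be the displacement there. Put $\bar\chi=\mathbb E\chi_1>0$. We modify the sum $Z_r(\tilde y)$ in three steps, and bound the expected modulus of each change.

1. Replace $\tilde y_j$ by its conditional mean $\chi_j\mu_r(\tau_j)$. By conditional independence, this costs at most $\sqrt{|J_r|}\le C\sqrt w=CAw/k^4$.
2. Replace $\tau_j$ by $\rho j+S_r$. The function $\mu_r$ is Lipschitz with constant $A(\alpha_0+2\pi k/w)\le2A\alpha_0$, and $\mathbb E|\tau_j-\rho j-S_r|\le C\sqrt w$. Since $\alpha_0\sqrt w=1/M$, this costs at most $CAw/M$.
3. Replace $\chi_j$ by $\bar\chi$. The variables $\chi_j$ with $j\in J_r$ are independent of each other and of $S_r$, so this costs at most $CA\sqrt w$.

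With $W_j=W(\rho j+S_r-z_r)$, what remains is
$$\frac{A\bar\chi}2\Big(e^{\mathrm i(\omega_rS_r+\varphi_r)}\sum_{j\in J_r}W_j\;+\;e^{-\mathrm i(\omega_rS_r+\varphi_r)}\sum_{j\in J_r}W_j\,e^{-2\mathrm i\omega_r\rho j}\Big).$$
The arguments of $W$ sweep one full period in steps of $\rho$, so $\sum_jW_j\ge cw/\sqrt k$. The variation of $W$ over a period is $2$. By summation by parts, the second sum has modulus at most $C/|\omega_r|\le CM\sqrt w\le Cw/M$.

Hence $Z_r(\tilde y)$ is a positive multiple of $e^{\mathrm i(\omega_rS_r+\varphi_r)}(1+E_r)$, with $\mathbb E|E_r|\le Ck^{-7/2}$. Since $|\arg(1+E)|\le\pi|E|$,
$$\mathbb E\Big\|\mathrm{Dec}(\tilde y)-\sum_r\varphi_r-\sum_r\omega_rS_r\Big\|\le Ck^{-5/2}.$$

It remains to bound the contribution of the displacements. Because $\Omega_0=\Omega_k=0$,
$$\sum_{r=1}^k\omega_rS_r=-\sum_{t=1}^{k-1}\Omega_t\,(S_{t+1}-S_t).$$
The increment $S_{t+1}-S_t$ is a sum of $O(\sigma_{\ell(t)}^2)$ centered i.i.d. variables. Each term on the right therefore has expected absolute value at most $C\alpha_{\ell(t)}\sigma_{\ell(t)}=C/M$. The total is at most $Ck/M=Ck^{-6}$, which proves the lemma.

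The bound is unchanged if each $Z_r$ is computed to within $1$ and each argument to within $k^{-4}$. The decoder can thus be evaluated in time $\mathrm{poly}(N)$. ∎
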